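\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf Taylor's Law and Poisson Clusters for Heavy-Tailed Data on Dependency Graphs with Unbounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
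\maketitle

\begin{abstract}
For independent nonnegative observations with a regularly varying tail of index $\alpha\in(0,1)$, Taylor's law says that the log sample variance divided by the log sample mean tends to $(2-\alpha)/(1-\alpha)$. We determine the networks on which this law survives dependence. Let the observations sit on the $n$ vertices of a graph, and let disjoint vertex sets with no edge between them carry independent observations. The law holds for all such data with a given marginal distribution if and only if the fractional clique cover number of the graph is $n^{1-o(1)}$. For asymptotically exact power tails, the same number gives the worst-case rate of convergence. When the clique number is bounded and there are $o(n^2)$ edges, we also express every subsequential limit distribution of the normalized Taylor ratio through the joint tails on cliques. This rests on a limit theorem for rare events: on such graphs, whatever the degrees, events of probability $O(1/n)$ occur asymptotically as a Poisson collection of cliques. That theorem fails if either assumption on the graph is dropped. Its proof combines an entropy argument with the Ajtai--Erd\H{o}s--Koml\'os--Szemer\'edi bound on independent sets.
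\end{abstract}

\section{Introduction}

Distributions with no finite mean are used to model operational losses \citep{NEC} and the activity of nodes in large networks \citep{CCLY}. For such data the sample mean and the sample variance both diverge, and the useful question is how they diverge together.

Taylor's law \citep{Taylor} asserts that variance is proportional to a power of the mean; \citet{EBK} survey its many appearances. Let $X_1,\ldots,X_n$ be nonnegative with survival function $\Fb(x)=x^{-\alpha}l(x)$, where $l$ is slowly varying and $\alpha\in(0,1)$. Write $M_{n,h}:=n^{-1}\sum_v X_v^h$ and $V_n:=M_{n,2}-M_{n,1}^2$. The infinite-mean form of the law is
\begin{equation}\label{eq:TL}
\frac{\log V_n}{\log M_{n,1}}\pto b:=\frac{2-\alpha}{1-\alpha}.
\end{equation}

\citet{BCP} found this law for stable samples. \citet{CDS20} studied the limit distribution of $V_n/M_{n,1}^b$, including for some correlated and heterogeneous models, and \citet{BCTY} treated higher moments and semivariances. \citet{CDS22} turned to arrays of samples with $\alpha\in(1,2)$. \citet{CCLY} derived \eqref{eq:TL} from a condition on truncated covariances and brought the law to networks. They verified their condition on graphs of bounded degree in which covariances vanish beyond a fixed distance. The networks in their data analysis, however, have nodes of degree above $100{,}000$. It is therefore natural to ask which networks support Taylor's law, and what the limit distribution is when degrees are large.

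We study these questions for data with a \emph{dependency graph} $G_n$, meaning that disjoint vertex sets with no edge between them carry independent observations. The answers are in terms of cliques. Let $\kappa(G_n)$ be the fractional clique cover number, defined in \eqref{eq:kappa}.
\begin{enumerate}[(i)]
\item The law \eqref{eq:TL} holds for all data with marginal $F$ and dependency graph $G_n$ if and only if $\kappa(G_n)=n^{1-o(1)}$ (Theorem~\ref{thm:iff}). Graphs with no clique of polynomial size qualify, even if every degree is about $n/2$ and every independent set has size $O(\log n)$.
\item If moreover $\Fb(x)\sim cx^{-\alpha}$, the error in \eqref{eq:TL} is $O_p(\log(en/\kappa(G_n))/\log n)$. This order is attained on every such sequence of graphs with $\kappa(G_n)=o(n)$ (Theorem~\ref{thm:rate}).
\item Suppose that $G_n$ has bounded clique number and $o(n^2)$ edges. Then events of probability $O(1/n)$ with dependency graph $G_n$ occur asymptotically in Poisson many cliques, with no edges between different cliques (Theorem~\ref{thm:poisson}). This yields a formula for all subsequential limit distributions of the normalized ratio $V_n/M_{n,1}^b$ (Theorem~\ref{thm:dist}).
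\end{enumerate}
The sufficiency in (i) extends to heterogeneous tails, to approximate independence and to upper semivariances. \citet{CCLY} also ask whether independence can be relaxed in the array setting with $\alpha\in(1,2)$. We give an answer on the logarithmic scale for dependency graphs with clique number $n^{o(1)}$. Our basic assumption is independence of sets of vertices, whereas their network example assumes only vanishing covariances, so neither result formally contains the other.

The probabilistic results behind (i) and (iii) have their own history. The smallest possible probability that none of a family of events with a given dependency graph occurs is the subject of the local lemma \citep{EL}, and was determined by \citet{Shearer}. Known upper bounds on that probability use joint probabilities of adjacent events \citep{Suen,Janson98,IRZZ} or the fractional chromatic number \citep{Janson04}. Theorem~\ref{thm:clique} shows that, given only the graph and the individual probabilities, a weighted fractional clique cover number decides whether it must be small.

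Poisson cluster limits for heavy-tailed time series are classical \citep{DH}. On a general graph, the Chen--Stein theorem of \citet{AGG} gives a Poisson limit when neighborhoods are negligible and adjacent events rarely occur together. The compound Poisson method of \citet{BCL} allows clusters, but needs a second layer of neighborhoods to be negligible too. In terms of the maximum degree alone, that is guaranteed only for degrees $o(\sqrt n)$. \citet{MNPS} obtain expansions over connected clusters for events generated by a binomial random subset. Theorem~\ref{thm:poisson} allows degrees up to $o(n)$ and graphs of diameter two, and assumes neither an underlying product structure nor any bound on joint probabilities. The price is a bound on the clique number, which we show cannot be allowed to grow at any speed. We know of no earlier theorem of this kind.

Section~\ref{sec:main} gives the characterization and the rate. Section~\ref{sec:dist} treats Poisson clusters and limit distributions. Sections~\ref{sec:hetero} and~\ref{sec:array} cover heterogeneous data and arrays with finite mean. Section~\ref{sec:examples} applies the results to several families of networks, and Section~\ref{sec:discussion} states what remains open. The proofs are in the appendix.

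\section{Main Results: Taylor's Law on an Arbitrary Network}\label{sec:main}

Graphs are simple and undirected, and finite unless stated otherwise. For a vertex set $U$ of a graph $G$, let $G[U]$ be the induced subgraph, and let $\Gamma(U)$ consist of $U$ and all its neighbors. A \emph{clique} is a nonempty set of pairwise adjacent vertices, so single vertices are cliques. We write $\omega(G)$ for the clique number and $\beta(G)$ for the independence number.

Two vertex sets are \emph{separated} if they are disjoint and no edge joins them. A family of random variables or events indexed by the vertices is \emph{$G$-dependent} if the subfamilies on any two separated sets are independent. If dependence on a network extends to distance $m$, then $G$ is the graph that joins all pairs at distance at most $m$.

The graph $G_n$ has vertex set $[n]=\{1,\ldots,n\}$. A \emph{$G_n$-dependent sample} is a $G_n$-dependent family $(X_v)_{v\in[n]}$, one for each $n$, with no relation assumed between different $n$. Except in Section~\ref{sec:hetero}, all $X_v$ have the fixed distribution $F$ on $[0,\infty)$, with $\Fb(x)=x^{-\alpha}l(x)$. Except in Section~\ref{sec:array}, $\alpha\in(0,1)$. We choose $a_n$ with $n\Fb(a_n)\to1$, so that $a_n=n^{1/\alpha+o(1)}$.

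\subsection{Auxiliary Results}

For weights $w_v\ge0$, the \emph{fractional clique cover number} is
\begin{equation}\label{eq:kappa}
\kappa(G,w):=\min\Big\{\sum_C z_C: z\ge0,\ \sum_{C\ni v}z_C\ge w_v\ \forall v\Big\}
=\max\Big\{\sum_v w_vy_v: y\ge0,\ \sum_{v\in C}y_v\le1\ \forall C\Big\},
\end{equation}
where $C$ ranges over the cliques. The two values agree by linear programming duality. With all weights equal to $1$ we write $\kappa(G)$; this quantity goes back to \citet{Shannon}. For every nonempty vertex set $U$,
\begin{equation}\label{eq:kappalower}
\kappa(G)\ge\kappa(G[U])\ge |U|/\omega(G[U]).
\end{equation}

\begin{theorem}[Clique Inequality]\label{thm:clique}
Let $p_v\in[0,1)$, and put $o_v:=p_v/(1-p_v)$ and $q_v:=-\log(1-p_v)$. Then
\[
e^{-\kappa(G,q)}\le\sup\PP(\text{no $A_v$ occurs})\le\frac1{1+\kappa(G,o)}\le\frac1{1+\kappa(G,p)},
\]
where the supremum is over all $G$-dependent events with $\PP(A_v)=p_v$.
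\end{theorem}

The first two inequalities are equalities for a complete graph. For a countable graph, define $\kappa(G,q)$ as the supremum over finite induced subgraphs.

\begin{corollary}[Borel--Cantelli Lemma for Dependency Graphs]\label{cor:BC}
Let $G$ be countable and $p_v\in[0,1)$. In every $G$-dependent family with $\PP(A_v)=p_v$ infinitely many events occur almost surely, if and only if $\kappa(G,q)=\infty$.
\end{corollary}

\begin{remark}
The upper bound in Theorem~\ref{thm:clique} cannot be made exponential in $\kappa$. Let $4$ divide $d$, and join two vectors in $\{\pm1\}^d$ when they are not orthogonal. By \citet{FR}, this graph has $\omega\le e^{-cd}2^d$ for an absolute constant $c>0$ and all large $d$. For a standard Gaussian vector $g$, the events $A_v=\{\langle v,g\rangle>\sqrt c\,d\}$ are $G$-dependent and have probability $e^{-cd/2+o(d)}$. Hence $\kappa(G,p)\ge e^{cd/3}$ for large $d$. None of them occurs if all $|g_i|\le\sqrt c$. This has probability $e^{-Cd}\ge\kappa(G,p)^{-3C/c}$ for a constant $C$.
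\end{remark}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}[Taylor's Law on a Network]\label{thm:iff}
The following are equivalent.
\begin{enumerate}[(a)]
\item The law \eqref{eq:TL} holds for every $G_n$-dependent sample.
\item $\log\kappa(G_n)/\log n\to1$.
\item $G_n$ has an induced subgraph with $n^{1-o(1)}$ vertices and clique number $n^{o(1)}$.
\end{enumerate}
Moreover, suppose that $\log\kappa(G_n)/\log n\to\gamma<1$ along a subsequence. Then every number in
\[
\Big[\,b,\ 2+\frac{\alpha}{(1-\alpha)\gamma}\Big)
\]
is the limit in probability of $\log V_n/\log M_{n,1}$ along that subsequence for some $G_n$-dependent sample. The right endpoint is $\infty$ if $\gamma=0$.
\end{theorem}

Conditions (b) and (c) involve neither $\alpha$ nor $l$. The same networks therefore support the law for all the marginal distributions considered here.

\subsection{The Rate of Convergence}

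\begin{theorem}[Worst-Case Rate]\label{thm:rate}
Suppose that $\Fb(x)\sim cx^{-\alpha}$ with $c>0$. Put $\rho_n:=n/\kappa(G_n)$ and $T_n:=V_n/M_{n,1}^b$.
\begin{enumerate}[(a)]
\item If $\rho_n=n^{o(1)}$, every $G_n$-dependent sample satisfies
\[
-\frac2\alpha\log\rho_n-O_p(1)\le\log T_n\le\frac1{1-\alpha}\log\rho_n+O_p(1).
\]
\item If $\rho_n=n^{o(1)}$, some $G_n$-dependent sample satisfies
\[
\log T_n\ge\log\rho_n-\log\log(e\rho_n)-O_p(1).
\]
\item $\log T_n=O_p(1)$ for every $G_n$-dependent sample if and only if $\rho_n$ is bounded.
\end{enumerate}
\end{theorem}

The error in \eqref{eq:TL} equals $\log T_n/\log M_{n,1}$. In (a) and (b), $\log M_{n,1}/\log n\pto(1-\alpha)/\alpha$, which gives statement (ii) of the introduction.

\section{Taylor's Law in Distribution with Bounded Cliques}\label{sec:dist}

\subsection{Poisson Clusters of Rare Events}

For each $n$, let $(A_v)$ be $G_n$-dependent events. Write $p_v:=\PP(A_v)$ and $p(U):=\sum_{v\in U}p_v$. Let $\Xi_n$ be the set of $v$ for which $A_v$ occurs, and let $N_n:=|\Xi_n|$.

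\medskip\noindent
\textbf{Condition B($r$):} $\omega(G_n)\le r$ for all $n$, $\Lambda:=\sup_n\sum_vp_v<\infty$, and
\[
\Delta_n:=\sum_vp_v\,p(\Gamma(\{v\}))\to0.
\]

If $\max_vp_v=O(1/n)$, the last requirement holds whenever $G_n$ has $o(n^2)$ edges. Let $t_{n,j}$ be the sum of $\PP(\bigcap_{v\in C}A_v)$ over the cliques $C$ of $G_n$ with $j$ vertices.

\begin{theorem}[Poisson Approximation by Cliques]\label{thm:poisson}
Suppose that Condition B($r$) holds for a fixed $r$.
\begin{enumerate}[(a)]
\item With probability tending to $1$, every connected component of $G_n[\Xi_n]$ is a clique.
\item Let $Z_{n,s}$ be the number of components of $G_n[\Xi_n]$ with $s$ vertices, and put
\[
\theta_{n,s}:=\sum_{j=s}^r(-1)^{j-s}\binom js t_{n,j}.
\]
The total variation distance between $(Z_{n,1},\ldots,Z_{n,r})$ and a vector of independent Poisson variables with means $\max\{\theta_{n,s},0\}$ tends to $0$.
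\item $\PP(N_n=0)=\exp\big(\sum_{j=1}^r(-1)^jt_{n,j}\big)+o(1)$.
\end{enumerate}
\end{theorem}

For triangle-free graphs, (c) reads
\[
\PP(N_n=0)=\exp\Big(-\sum_vp_v+\sum_{\text{edges }vw}\PP(A_v\cap A_w)\Big)+o(1).
\]

Part (a) is the heart of the theorem. It says that no induced path on three vertices occurs. The ends of such a path are independent, so with $p_v\asymp1/n$ and degrees of order $D$ the expected number of occurring paths is $O(D^2/n)$. This settles the case $D=o(\sqrt n)$ and says nothing beyond it. We show instead that if one path could occur, then so could $k$ separated paths, for every $k$. Their vertices would have to be drawn from a large sparse subgraph. With bounded cliques, such a subgraph contains an independent set too large to occur with the required probability.

\begin{example}[Both assumptions on the graph are needed]\label{ex:sharp}\leavevmode
\begin{enumerate}[(a)]
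\item Let $G$ be complete bipartite with $m$ vertices on each side. Put independent events of probability $1/m$ on each side. Every coupling of the two sides is $G$-dependent. Since $(1-1/m)^m<1/2$, we can couple them so that some event always occurs. The clique number is $2$ and the $t_{n,j}$ are bounded, yet part (c) of the theorem fails.

\item Take one class of $t$ vertices for each pair $\{i,j\}\subset[m]$, where $m\ge4$. Join two vertices when their pairs are distinct and intersect. The clique number is $m-1$, however large $t$ is. Define $p$ by $1-(1-p)^t=m^{-2}$, and let $\zeta_1,\ldots,\zeta_m$ be independent Bernoulli variables of mean $1/m$. If $\zeta_i\zeta_j=0$, no event in class $\{i,j\}$ occurs. Otherwise, using fresh randomness, its events are distributed as $t$ independent events of probability $p$ conditioned on at least one occurring.

Unconditionally, the events within a class are independent. A class that meets both of two separated sets shares no index with any other class meeting them. It follows that the family is $G$-dependent. As $m\to\infty$, we have $\sum_vp_v\to1/2$ and $\Delta_n\to0$, and $N_n$ converges in distribution to $\binom Z2$ with $Z$ Poisson of mean $1$. This limit takes the value $1$ but never $2$, so it is not compound Poisson. As $t$ is arbitrary, no growth of the clique number with $n$ can be allowed.
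\end{enumerate}
\end{example}

\subsection{The Limit Distribution of the Taylor Ratio}

Put $\xi_{n,1}:=a_n^{-1}\sum_vX_v$ and $\xi_{n,2}:=a_n^{-2}\sum_vX_v^2$. For $s,s'\ge0$, let $u(x):=1-e^{-sx-s'x^2}$. The \emph{clique tail measures} on $(0,\infty]^j$ are
\[
\mu_{n,j}(\cdot):=\sum_{|C|=j}\PP\big((X_v/a_n)_{v\in C}\in\cdot\big),
\]
where the vertices of each clique $C$ are listed in increasing order.

\begin{theorem}[Taylor's Law in Distribution]\label{thm:dist}
Suppose that $\omega(G_n)\le r$ for a fixed $r$ and that $G_n$ has $o(n^2)$ edges. Consider any $G_n$-dependent sample.
\begin{enumerate}[(a)]
\item For fixed $x>0$ and $s,s'\ge0$, with sums over the cliques of $G_n$,
\begin{align*}
\PP\big(\max_vX_v\le a_nx\big)&=\exp\Big(\sum_C(-1)^{|C|}\,\PP\big(\min_{v\in C}X_v>a_nx\big)\Big)+o(1),\\
\EE e^{-s\xi_{n,1}-s'\xi_{n,2}}&=\exp\Big(\sum_C(-1)^{|C|}\,\EE\prod_{v\in C}u(X_v/a_n)\Big)+o(1).
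\end{align*}
\item Every subsequence has a further subsequence along which $\mu_{n,j}$ converges vaguely to a measure $\mu_j$ for each $j\le r$. Along any such subsequence,
\[
\Big(\frac{a_n}{n^{1/\alpha}}\Big)^{b-2}\frac{V_n}{M_{n,1}^b}\dto\frac{\xi_2}{\xi_1^b}.
\]
Here $(\xi_1,\xi_2)$ is an infinitely divisible vector in $(0,\infty)^2$ with
\begin{equation}\label{eq:laplace}
\EE e^{-s\xi_1-s'\xi_2}=\exp\Big(\sum_{j=1}^r(-1)^j\int\prod_{i=1}^ju(x_i)\,\mu_j(dx)\Big).
\end{equation}
\item If every $\mu_j$ is homogeneous of degree $-\alpha$, then $\xi_1$ is $\alpha$-stable and $\xi_2$ is $\alpha/2$-stable. If $\mu_2=0$, the limit is the same as for independent data.
\end{enumerate}
\end{theorem}

Thus the joint tails on cliques determine the limit. The joint law on any other subgraph has no further effect.

\section{Taylor's Law with Heterogeneous and Weakly Dependent Data}\label{sec:hetero}

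We now allow the nonnegative variables $X_v$ to have different distributions, and we drop exact independence. Define
\[
\varphi_n:=\sup\big\{|\PP(B\mid A)-\PP(B)|: v\in[n],\ A\in\sigma(X_v),\ \PP(A)>0,\ B\in\sigma(X_w:w\notin\Gamma(\{v\}))\big\}.
\]
This coefficient vanishes for $G_n$-dependent data. \citet{IRZZ} use a related one.

\medskip\noindent
\textbf{Condition H:} There are sets $U_n\subset[n]$ and numbers $L_n=n^{o(1)}$ such that, for all $x\ge1$,
\[
\PP(X_v>x)\le L_n\Fb(x)\quad(v\in[n]),\qquad \PP(X_v>x)\ge\Fb(x)/L_n\quad(v\in U_n).
\]

Following \citet{BCTY}, let
\[
M^c_{n,k}:=\frac1n\sum_v(X_v-M_{n,1})^k,\qquad M^+_{n,h}:=\frac1n\sum_v[(X_v-M_{n,1})_+]^h,\qquad M^{+*}_{n,h}:=\frac{nM^+_{n,h}}{N_n^+},
\]
where $N^+_n$ is the number of observations above $M_{n,1}$.

\begin{theorem}[Taylor's Law for Higher Moments and Semivariances]\label{thm:hetero}
Suppose that Condition H holds, that $\kappa(G_n[U_n])=n^{1-o(1)}$, and that $\varphi_n\to0$. For $h>\alpha$ and integers $k\ge2$, the ratios
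\[
\frac{\log M_{n,h}}{\log M_{n,1}},\qquad\frac{\log M^+_{n,h}}{\log M_{n,1}},\qquad\frac{\log M^c_{n,k}}{\log M_{n,1}},\qquad\frac{\log M^{+*}_{n,h}}{\log M_{n,1}}
\]
converge in probability to $\frac{h-\alpha}{1-\alpha}$, $\frac{h-\alpha}{1-\alpha}$, $\frac{k-\alpha}{1-\alpha}$ and $\frac{h-\alpha^2}{1-\alpha}$, respectively.
\end{theorem}

\section{Taylor's Law for Arrays with Finite Mean}\label{sec:array}

When $\alpha>1$, the population mean is finite, and Taylor's law appears among the samples with unusually large means. This is the array setting of \citet{CDS22}. Note that $V_n\le nM_{n,1}^2$ always holds.

\begin{theorem}[Taylor's Law for the Largest Means]\label{thm:array}
Let $\alpha>1$ and $\omega(G_n)=n^{o(1)}$. For every $G_n$-dependent sample and all $\delta,\varepsilon,K>0$,
\[
\PP(M_{n,1}>n^\delta)=n^{1-\alpha(1+\delta)+o(1)},\qquad
\PP\big(M_{n,1}>n^\delta,\ V_n<n^{1-\varepsilon}M_{n,1}^2\big)=O(n^{-K}).
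\]
Consequently, take $n^{\varrho+o(1)}$ independent copies of the sample, where $\varrho>\alpha-1$ is fixed. For fixed $j$, the copy with the $j$th largest mean satisfies
\[
\log V_n=2\log M_{n,1}+(1+o_p(1))\log n,\qquad\frac{\log V_n}{\log M_{n,1}}\pto2+\frac{\alpha}{1+\varrho-\alpha}.
\]
\end{theorem}

\section{Network Illustrations}\label{sec:examples}

In each example the network is fixed first, and the data are attributes attached to its vertices.

\begin{example}[Random networks]
We use standard facts from \citet{Bollobas}. With probability tending to $1$, a random graph with edge probability $1/2$ has all degrees $\sim n/2$, and its clique and independence numbers are $O(\log n)$. On such graphs \eqref{eq:TL} holds for every $G_n$-dependent sample. For $\Fb(x)\sim cx^{-\alpha}$ the error is $O_p(\log\log n/\log n)$.

With edge probability $n^{-\eta}$, where $0<\eta<1/2$, the degrees are $\sim n^{1-\eta}$, the diameter is $2$, and the clique number is at most $1+2/\eta$. Theorem~\ref{thm:dist} applies, although the second neighborhood of every vertex is the whole graph.
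\end{example}

\begin{example}[Bipartite networks with hubs]
A bipartite graph has $\kappa\ge n/2$. Taylor's law therefore holds whenever dependence is confined to neighbors, whatever the degrees. Now suppose that every vertex is within distance one of a set of $n^\gamma$ hubs, with $\gamma<1$, and that dependence may extend to distance two. The closed neighborhoods of the hubs are then cliques of the dependency graph, so $\kappa\le n^\gamma$ and the law can fail.
\end{example}

\begin{example}[Lattices]
On a cube of $n$ sites in $\mathbb Z^d$, let dependence extend to distance $m_n\in[1,n^{1/d}]$. Then $\kappa\asymp n/m_n^d$. The law holds for all such data exactly when $m_n=n^{o(1)}$.
\end{example}

\section{Discussion}\label{sec:discussion}

For infinite-mean data with a dependency graph, one graph invariant decides whether Taylor's law is guaranteed. On graphs with bounded cliques and $o(n^2)$ edges, the cliques also determine its limit distribution.

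Three matters are not settled here. The proof of Theorem~\ref{thm:poisson} uses compactness and gives no rate. We do not characterize the networks that support Taylor's law when only pairwise independence is assumed. Finally, the results concern attributes on a given graph. They do not cover the degree sequence of the graph itself, which is the quantity examined empirically by \citet{CCLY}.

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Proofs of Theorem \ref{thm:clique} and Corollary \ref{cor:BC}}

\begin{proof}[Proof of Theorem \ref{thm:clique}]
Let $\pi_0$ be the probability that no event occurs. Let $B_v$ be the event that no $A_w$ with $w\notin\Gamma(\{v\})$ occurs. Since $A_v$ and $B_v$ are independent, $\pi_0\le(1-p_v)\PP(B_v)$, and so
\[
\PP(A_v\cap B_v)=p_v\PP(B_v)\ge o_v\pi_0.
\]
If $A_v\cap B_v$ and $A_w\cap B_w$ both occur and $v\ne w$, then $v$ and $w$ are adjacent. Hence the set of $v$ for which $A_v\cap B_v$ occurs is empty or a clique, and it is empty when no event occurs. For $y$ feasible in \eqref{eq:kappa}, it follows that
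\[
\pi_0\sum_vo_vy_v\le\EE\sum_vy_v\one(A_v\cap B_v)\le1-\pi_0.
\]
Maximizing over $y$ gives the second inequality of the theorem. The third holds because $o_v\ge p_v$.

For the first, take an optimal cover $(z_C)$ for the weights $q$, and independent Poisson variables $\Pi_C$ with means $z_C$. The event $A_v':=\{\sum_{C\ni v}\Pi_C>0\}$ has probability at least $p_v$. Intersect it with an independent event, one for each $v$, to obtain $A_v$ of probability exactly $p_v$. No clique meets two separated sets, so the family is $G$-dependent. No event occurs if all $\Pi_C$ vanish, which has probability $e^{-\kappa(G,q)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BC}]
If $\kappa(G,q)=\infty$, this remains true after finitely many vertices are deleted. Since $o_v\ge q_v$, Theorem~\ref{thm:clique} shows that almost surely some event occurs outside each finite set.

If $\kappa(G,q)<\infty$, apply the construction above on an increasing sequence of finite vertex sets that exhausts $G$. Take a subsequential limit of the finite-dimensional laws of the indicators. The limit is $G$-dependent and has the required marginals. With probability at least $e^{-\kappa(G,q)}$, none of its events occurs.
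\end{proof}

\subsection{Proofs of Theorems \ref{thm:iff} and \ref{thm:rate}}

Write $S_n:=\sum_vX_v$ and $X_n^*:=\max_vX_v$. Then
\begin{equation}\label{eq:sandwich}
\frac{(X_n^*)^2}{n}-\frac{S_n^2}{n^2}\le V_n\le\frac{S_n^2}{n}.
\end{equation}
By Theorem~\ref{thm:clique}, every $G_n$-dependent sample satisfies, whenever $\Fb(x)<1$,
\begin{equation}\label{eq:maxlower}
\PP(X_n^*\le x)\le\frac1{1+\kappa(G_n)\Fb(x)}.
\end{equation}
We write $Y_n\asymp_pc_n$ if $Y_n/c_n$ and $c_n/Y_n$ are both $O_p(1)$. We also use Karamata's theorem \citep[Proposition 1.5.8]{BGT}, which for $\alpha\in(0,1)$ gives
\begin{equation}\label{eq:karamata}
\EE[X_1\one(X_1\le x)]\sim\frac\alpha{1-\alpha}\,x\Fb(x)\qquad(x\to\infty).
\end{equation}

\begin{lemma}\label{lem:upper}
Let $Y_1,\ldots,Y_k$ have distribution $F$ and arbitrary dependence, and let $w_i\ge0$. As $k\to\infty$, $\sum_iw_iY_i=O_p(k^{-1}a_k\sum_iw_i)$. In particular $S_n=O_p(a_n)$.
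\end{lemma}

\begin{proof}
For fixed $K$, we have $\PP(\max_iY_i>Ka_k)\le k\Fb(Ka_k)\to K^{-\alpha}$. By \eqref{eq:karamata}, $\EE[Y_i\one(Y_i\le Ka_k)]=O(a_k/k)$. Apply Markov's inequality to the truncated sum, and then take $K$ large.
\end{proof}

\begin{lemma}\label{lem:cover}
The vertices of $G_n$ can be partitioned into at most $2\kappa\log(en/\kappa)$ cliques, where $\kappa=\kappa(G_n)$.
\end{lemma}

\begin{proof}
We use the greedy covering argument of \citet{Lovasz}. By \eqref{eq:kappalower}, any nonempty set $U$ contains a clique of size at least $|U|/\kappa$. After $\lceil\kappa\log(n/\kappa)\rceil$ removals of a largest clique, at most $\kappa$ vertices remain. Take these as singletons, and note that $\kappa\ge1$.
\end{proof}

\begin{lemma}\label{lem:construct}
Suppose that $G_n$ can be partitioned into at most $k=k_n$ cliques. Let $m=m_n\le n$, where $k,m\to\infty$ and $na_k/k=O(a_m)$. Then some $G_n$-dependent sample has $M_{n,1}\asymp_pa_m/n$ and $V_n\asymp_pa_m^2/n$.
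\end{lemma}

\begin{proof}
Take independent variables $Y_1,\ldots,Y_k,Y'_1,\ldots,Y'_m$ with distribution $F$. Put $X_v:=Y'_v$ for $v\le m$. Put $X_v:=Y_i$ if $v>m$ and $v$ lies in the $i$th clique. Separated sets use disjoint collections of these variables, so the sample is $G_n$-dependent. Lemma~\ref{lem:upper} gives $S_n=O_p(a_m)+O_p(na_k/k)=O_p(a_m)$. Also $S_n\ge X_n^*\ge\max_{v\le m}Y'_v\asymp_pa_m$. Now use \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By \eqref{eq:kappalower} and $\kappa(G_n)\le n$, (c) implies (b). Conversely, put $j:=\lceil2n/\kappa(G_n)\rceil$ and remove disjoint cliques of size $j$ for as long as possible. The remaining set $U$ has $\omega(G_n[U])<j$. The removed cliques and the singletons of $U$ form a cover, so $\kappa(G_n)\le n/j+|U|$. Thus $|U|\ge\kappa(G_n)/2$, and (b) implies (c).

Assume (b). By \eqref{eq:maxlower}, $\PP(X_n^*\le n^{1/\alpha-\varepsilon})\to0$ for every $\varepsilon>0$. Together with Lemma~\ref{lem:upper}, this shows that $X_n^*$ and $S_n$ are both $n^{1/\alpha+o_p(1)}$. Hence $M_{n,1}=n^{1/\alpha-1+o_p(1)}$, and $V_n=n^{2/\alpha-1+o_p(1)}$ by \eqref{eq:sandwich}. This proves (a).

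Now suppose that $\log\kappa(G_n)/\log n\to\gamma<1$ along a subsequence. Fix $\eta$ with $\alpha+(1-\alpha)\gamma<\eta\le1$, and then $\gamma'>\gamma$ with $\alpha+(1-\alpha)\gamma'<\eta$. Take $k=\lceil n^{\gamma'}\rceil$ and $m=\lfloor n^\eta\rfloor$. By Lemma~\ref{lem:cover}, the hypotheses of Lemma~\ref{lem:construct} hold along the subsequence. The resulting sample satisfies
\[
\frac{\log V_n}{\log M_{n,1}}\pto\frac{2\eta/\alpha-1}{\eta/\alpha-1}=2+\frac\alpha{\eta-\alpha}.
\]
As $\eta$ varies, these limits fill the stated interval. Taking $\eta<1$ shows that (a) implies (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $\kappa=\kappa(G_n)$, and note that $b-1=(b-2)/\alpha=1/(1-\alpha)$.

(a) By \eqref{eq:maxlower} and Lemma~\ref{lem:upper}, $\kappa^{1/\alpha}/X_n^*=O_p(1)$ and $S_n=O_p(n^{1/\alpha})$. The upper bound in \eqref{eq:sandwich} gives
\[
T_n\le n^{b-1}S_n^{2-b}=O_p(\rho_n^{b-1}).
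\]
Since $\rho_n^{2/\alpha}=o(n)$, the lower bound gives $V_n\ge(1-o_p(1))(X_n^*)^2/n$. Therefore
\[
1/T_n=O_p(n^{1-b}n^{b/\alpha}\kappa^{-2/\alpha})=O_p(\rho_n^{2/\alpha}).
\]

(b) Apply Lemma~\ref{lem:construct} with $k=\min\{n,\lceil2\kappa\log(e\rho_n)\rceil\}$ and $m=\lceil n^\alpha k^{1-\alpha}\rceil$. Then
\[
T_n\asymp_p(n/m)^{b-1}\asymp n/k\ge\rho_n/(3\log(e\rho_n)).
\]

(c) Sufficiency follows from (a). If $\rho_n$ is unbounded, choose a subsequence along which $\rho_n\to\infty$ and $\log\kappa/\log n\to\gamma$. If $\gamma=1$, use (b). If $\gamma<1$, use the sample with $\eta<1$ from the previous proof, for which $T_n$ grows like a positive power of $n$.
\end{proof}

\section{Proofs for Section \ref{sec:dist}}

We use two results from graph theory. The first is the Ramsey bound of \citet{ES}: a graph $H$ with $|H|$ vertices satisfies
\begin{equation}\label{eq:ramsey}
|H|+1\le\binom{\omega(H)+\beta(H)}{\omega(H)}\le\min\big\{(\beta(H)+1)^{\omega(H)},\ (\omega(H)+1)^{\beta(H)}\big\}.
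\end{equation}

\begin{proposition}[\citealp{AEKS}]\label{prop:AEKS}
For every $r$ there is a function $g_r$, with $g_r(d)\to\infty$ as $d\to\infty$, such that every graph $H$ with $\omega(H)\le r$ and average degree at most $d$ has $\beta(H)\ge|H|\,g_r(d)/d$.
\end{proposition}

Their bound has $g_r(d)$ of order $\log\log d$ when the average degree equals $d$. The form above follows by using Tur\'an's theorem when the average degree is below $\sqrt d$.

\subsection{The Limiting Random Graph}

Random graphs are regarded up to isomorphism, so they take values in a countable set. A \emph{copy} of $T$ in $H$ is a vertex set $Q$ with $H[Q]$ isomorphic to $T$. We write $H-\Gamma(Q)$ for the graph obtained by deleting $Q$ and its neighbors.

\begin{lemma}\label{lem:limit}
Assume Condition B($r$), and put $H_n:=G_n[\Xi_n]$. Then $\sup_n\EE N_n^j<\infty$ for every $j$. Every subsequence has a further subsequence along which $H_n$ converges in total variation to a random finite graph $H$. Any such limit satisfies
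\begin{equation}\label{eq:betatail}
\omega(H)\le r,\qquad\PP(\beta(H)\ge m)\le\Lambda^m/m!\quad(m\ge1).
\end{equation}
For every nonempty graph $T$, the expected number of copies of $T$ in $H_n$ converges along the subsequence to the expected number $t(T)$ of copies in $H$. For every nonnegative function $f$ of a graph,
\begin{equation}\label{eq:identity}
\EE\sum_{\text{copies $Q$ of $T$ in $H$}}f(H-\Gamma(Q))=t(T)\,\EE f(H).
\end{equation}
\end{lemma}

\begin{proof}
The events on an independent set of $G_n$ are mutually independent. So the expected number of independent $m$-sets in $H_n$ is at most $\Lambda^m/m!$, and $H_n$ satisfies \eqref{eq:betatail}. By \eqref{eq:ramsey}, all moments of $N_n$ are bounded. This gives tightness. It also gives \eqref{eq:betatail} in the limit, and convergence of the expectation of every function bounded by a polynomial in the number of vertices.

It suffices to prove \eqref{eq:identity} for $0\le f\le1$. Let $j=|T|$, and let $Q$ range over the copies of $T$ in $G_n$. Since $Q$ and $[n]\setminus\Gamma(Q)$ are separated, the left side of \eqref{eq:identity} for $H_n$ equals
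\[
\sum_Q\PP(Q\subset\Xi_n)\,\EE f\big(G_n[\Xi_n\setminus\Gamma(Q)]\big).
\]
Replacing each expectation by $\EE f(H_n)$ changes this by at most
\[
\sum_Q\PP(Q\subset\Xi_n)\min\{1,p(\Gamma(Q))\}.
\]
Let $B:=\{v:p(\Gamma(\{v\}))>\Delta_n^{1/2}\}$, so that $p(B)\le\Delta_n^{1/2}$. The copies that avoid $B$ contribute at most $j\Delta_n^{1/2}\EE N_n^j$. The others contribute at most
\[
\EE[N_n^j\one(\Xi_n\cap B\ne\emptyset)]\le(\EE N_n^{2j})^{1/2}\Delta_n^{1/4}.
\]
Both bounds tend to $0$.
\end{proof}

Equation \eqref{eq:identity} is a graph-valued form of the identity on which the Chen--Stein method is based. The next subsection shows that its solutions with bounded cliques are very restricted.

\subsection{Induced Paths Do Not Occur}

We first need a weighted form of Proposition~\ref{prop:AEKS}.

\begin{lemma}\label{lem:weighted}
Given $r$ and $A,D,\varepsilon>0$, there is an integer $L$ with the following property. Let $k\ge1$, and let $H$ have $\omega(H)\le r$ and $\beta(H)\le Ak$. Let $\nu$ be a probability measure on its vertices such that two independent draws from $\nu$ are adjacent with probability at most $D/k$. Then
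\[
\nu\{v:\nu(v)<1/(Lk)\}\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Suppose that $W:=\{v:\nu(v)<1/(Lk)\}$ has $\nu(W)>\varepsilon$. Form $U$ by including each $v\in W$ independently with probability $Lk\nu(v)$, and let $e(U)$ be the number of edges in $U$. Then $\EE|U|>\varepsilon Lk$ and $\EE e(U)\le L^2Dk/2$. So some outcome satisfies
\[
|U|-\frac{\varepsilon}{LD}\,e(U)>\frac{\varepsilon Lk}2.
\]
For this outcome $|U|>\varepsilon Lk/2$, and $H[U]$ has average degree at most $d:=2LD/\varepsilon$. Proposition~\ref{prop:AEKS} gives $\beta(H)\ge\varepsilon^2kg_r(d)/(4D)$. This exceeds $Ak$ once $L$ is large in terms of $r,A,D,\varepsilon$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $P_3$ be the path on three vertices. If a random finite graph $H$ satisfies \eqref{eq:betatail}, and satisfies \eqref{eq:identity} for $T=P_3$, then $t(P_3)=0$.
\end{proposition}

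\begin{proof}
Suppose that $c:=t(P_3)>0$. It is finite by \eqref{eq:ramsey} and \eqref{eq:betatail}. Fix a labeled representative of each isomorphism class. Call an ordered tuple $(Q_1,\ldots,Q_k)$ of pairwise separated copies of $P_3$ a \emph{$k$-system}, and let $\tau_k(H)$ be the number of $k$-systems in $H$. Then $\tau_0=1$ and $\tau_k(H)=\sum_Q\tau_{k-1}(H-\Gamma(Q))$. By \eqref{eq:identity}, $\EE\tau_k(H)=c^k$.

Define a law $\PP_k$ for $(H,Q_1,\ldots,Q_k)$ as follows. The graph has distribution
\[
\PP_k(H=J):=c^{-k}\tau_k(J)\,\PP(H=J),
\]
and given $H$ the $k$-system is uniform. The $Q_i$ are exchangeable given $H$. By \eqref{eq:identity}, for $k\ge2$,
\begin{equation}\label{eq:selfsimilar}
\PP_k(H-\Gamma(Q_1)\cong J)=c^{-k}\tau_{k-1}(J)\,c\,\PP(H=J)=\PP_{k-1}(H=J).
\end{equation}

\emph{Step 1: independent sets have size $O(k)$ under $\PP_k$.}
If $\beta(H)=m$, then $\tau_k(H)\le|H|^{3k}\le(m+1)^{3rk}$ by \eqref{eq:ramsey}. For $m\ge6rk$, with $C:=\max\{1,1/c\}$, it follows that
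\[
\PP_k(\beta(H)=m)\le(m+1)^{m/2}(C\Lambda)^m/m!.
\]
The right side, multiplied by $m$, is summable in $m$ and does not depend on $k$. Hence, as $k\to\infty$,
\begin{equation}\label{eq:step1}
\PP_k(\beta(H)>6rk)\to0,\qquad\EE_k\beta(H)\le6rk+o(1).
\end{equation}

\emph{Step 2: for infinitely many $k$, two independently chosen paths are almost always separated.}
We select a scale at which an entropy increment is small, in the manner of the entropy decrement argument of \citet{Tao}. Let $h_k:=\Ent_k(Q_1\mid H)$ be the conditional Shannon entropy under $\PP_k$. By \eqref{eq:ramsey}, Jensen's inequality and \eqref{eq:step1}, for large $k$,
\[
0\le h_k\le\EE_k\log|H|^3\le3r\,\EE_k\log(\beta(H)+1)\le3r\log(6rk+2).
\]
Consequently there are infinitely many $k\ge2$ with
\begin{equation}\label{eq:goodk}
h_k-h_{k-1}\le4r/k,
\end{equation}
since otherwise $h_k\ge4r\log k-O(1)$. From now on, $k$ is large and satisfies \eqref{eq:goodk}.

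Given $(H,Q_1)$, the tuple $(Q_2,\ldots,Q_k)$ is a uniform $(k-1)$-system in $H-\Gamma(Q_1)$. By \eqref{eq:selfsimilar}, $\Ent_k(Q_2\mid H,Q_1)=h_{k-1}$. By exchangeability, $\Ent_k(Q_2\mid H)=h_k$. So $h_k-h_{k-1}$ is the conditional mutual information of $Q_1$ and $Q_2$ given $H$.

Let $\pi_H$ be the law of $Q_1$ given $H$. Let $\chi(H)$ be the probability that two independent draws from $\pi_H$ are not separated. The law of $(Q_1,Q_2)$ given $H$ is supported on separated pairs. Its relative entropy with respect to $\pi_H\otimes\pi_H$ is therefore at least $-\log(1-\chi(H))\ge\chi(H)$. Thus $\EE_k\chi(H)\le4r/k$.

Call $H$ \emph{good} if $\tau_k(H)>0$, $\beta(H)\le6rk$ and $\chi(H)\le16r/k$. By Markov's inequality and \eqref{eq:step1},
\begin{equation}\label{eq:goodH}
\PP_k(H\text{ is good})\ge3/4-o(1).
\end{equation}

\emph{Step 3: in a good graph, most of the system lies in a fixed set of $O(k)$ vertices.}
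Let $\nu_H(v):=\PP_k(v\in Q_1\mid H)/3$, the law of a uniformly chosen vertex of $Q_1$. Two independent draws from $\nu_H$ are adjacent with probability at most $\chi(H)$. Take $L$ from Lemma~\ref{lem:weighted} with $A=6r$, $D=16r$ and $\varepsilon=1/(12r)$; it does not depend on $k$. Put
\[
K(H):=\{v:\nu_H(v)\ge1/(Lk)\}.
\]
Then $|K(H)|\le Lk$. If $H$ is good, the complement of $K(H)$ has $\nu_H$-measure at most $\varepsilon$. So, given a good $H$, the expected number of vertices of $Q_1\cup\cdots\cup Q_k$ outside $K(H)$ is at most $3\varepsilon k$.

Let $E$ be the event that $H$ is good and that this number of vertices is at most $6\varepsilon k$. Markov's inequality and \eqref{eq:goodH} give $\PP_k(E)\ge1/3$ for large $k$.

\emph{Step 4: there are too few such systems.}
The paths of a system are the connected components of their union, so the union determines the system up to its $k!$ orderings. On $E$, the union consists of a subset of $K(H)$ and at most $6\varepsilon k$ other vertices. For a good $H$, the number of systems that realize $E$ is therefore at most
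\[
k!\,2^{Lk}(|H|+1)^{6\varepsilon k}\le k!\,2^{Lk}(6rk+1)^{k/2},
\]
by \eqref{eq:ramsey} and the choice of $\varepsilon$. The endpoints of a $k$-system form an independent set, so every good $H$ has $\beta(H)\ge2k$. By the definition of $\PP_k$ and \eqref{eq:betatail},
\[
\frac13\le\PP_k(E)\le c^{-k}\,k!\,2^{Lk}(6rk+1)^{k/2}\frac{\Lambda^{2k}}{(2k)!}
\le\Big(\frac{2^L\Lambda^2\sqrt{6rk+1}}{ck}\Big)^k.
\]
The right side tends to $0$ as $k\to\infty$ along \eqref{eq:goodk}. This is a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:poisson} and \ref{thm:dist}}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
It suffices to argue along a subsequence on which $H_n\to H$ as in Lemma~\ref{lem:limit}. By Proposition~\ref{prop:rigid}, almost surely $H$ has no induced $P_3$. Hence all its components are cliques, which proves (a).

Let $Z=(Z_1,\ldots,Z_r)$ count the components of $H$ by size, and let $t_j:=\lim t_{n,j}$ be the expected number of $j$-cliques in $H$. For any clique $Q$ of $H$, the set $\Gamma(Q)$ is the component that contains $Q$. For $1\le s,m\le r$,
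\[
\sum_{j=s}^r(-1)^{j-s}\binom js\binom mj=\one(m=s).
\]
Apply \eqref{eq:identity} with $T$ the complete graph on $j$ vertices, and sum over $j$ with coefficients $(-1)^{j-s}\binom js$. For bounded $f$ this gives
\[
\EE[Z_sf(Z-e_s)]=\theta_s\,\EE f(Z),\qquad\theta_s:=\sum_{j=s}^r(-1)^{j-s}\binom jst_j,
\]
where $e_s$ is the $s$th unit vector. In particular $\theta_s=\EE Z_s\ge0$, and
\[
(z_s+1)\,\PP(Z=z+e_s)=\theta_s\,\PP(Z=z)
\]
for all $z$ and $s$. So the $Z_s$ are independent Poisson variables with means $\theta_s$. This proves (b). Part (c) follows because $\sum_s\theta_s=-\sum_j(-1)^jt_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
(a) For the maximum, apply Theorem~\ref{thm:poisson}(c) to the events $\{X_v>a_nx\}$.

For the Laplace transform, take independent uniform variables $U_v$ on $(0,1)$, independent of the sample, and put $A_v:=\{U_v<u(X_v/a_n)\}$. These events are $G_n$-dependent. Their common probability is $O(1/n)$, by \eqref{eq:karamata} and the bound $u(x)\le(s+s')x$ on $[0,1]$. So Condition B($r$) holds. Finally,
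\[
\PP(N_n=0)=\EE e^{-s\xi_{n,1}-s'\xi_{n,2}},\qquad\PP\Big(\bigcap_{v\in C}A_v\Big)=\EE\prod_{v\in C}u(X_v/a_n).
\]

(b) Put $\Xi_n^\varepsilon:=\{v:X_v>\varepsilon a_n\}$. Lemma~\ref{lem:limit} gives
\[
\sup_n\mu_{n,j}((\varepsilon,\infty]^j)\le\sup_n\EE|\Xi_n^\varepsilon|^j<\infty,
\]
so vaguely convergent subsequences exist. We work along one of them.

With $A_v$ and $N_n$ as in (a), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:small}
\sum_{|C|=j}\EE\Big[\prod_{v\in C}u(X_v/a_n)\,\one(C\not\subset\Xi_n^\varepsilon)\Big]
\le(\EE N_n^{2j})^{1/2}\Big(n\EE\big[u(X_1/a_n)\one(X_1\le\varepsilon a_n)\big]\Big)^{1/2}.
\end{equation}
By \eqref{eq:karamata}, the upper limit of the right side is $O(\varepsilon^{(1-\alpha)/2})$ as $\varepsilon\to0$. The function $\prod_iu(x_i)$ extends to a bounded continuous function on $(0,\infty]^j$. Hence its integral against $\mu_{n,j}$ converges to its integral against $\mu_j$.

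The pairs $(\xi_{n,1},\xi_{n,2})$ are tight, by Lemma~\ref{lem:upper} and $\xi_{n,2}\le\xi_{n,1}^2$. By (a), they converge in distribution to a vector satisfying \eqref{eq:laplace}. Since $\kappa(G_n)\ge n/r$, \eqref{eq:maxlower} gives $\limsup_n\PP(X_n^*\le\varepsilon a_n)\le r\varepsilon^\alpha$. So both coordinates of the limit are positive. The limit of the Taylor ratio now follows from the identity
\[
\Big(\frac{a_n}{n^{1/\alpha}}\Big)^{b-2}\frac{V_n}{M_{n,1}^b}=\frac{\xi_{n,2}-\xi_{n,1}^2/n}{\xi_{n,1}^b}.
\]

It remains to prove infinite divisibility. If all components $K$ of $G_n[\Xi_n^\varepsilon]$ are cliques, then
\[
\sum_{C\subset\Xi_n^\varepsilon}(-1)^{|C|+1}\prod_{v\in C}u(X_v/a_n)
=\sum_K\Big(1-\exp\Big(-\frac s{a_n}\sum_{v\in K}X_v-\frac{s'}{a_n^2}\sum_{v\in K}X_v^2\Big)\Big).
\]
By Theorem~\ref{thm:poisson}(a) and the moment bounds, the expectations of the two sides differ by $o(1)$. The expectation of the right side is the Laplace exponent of a compound Poisson vector. Letting $n\to\infty$ and then $\varepsilon\to0$, and using \eqref{eq:small}, exhibits $(\xi_1,\xi_2)$ as a weak limit of compound Poisson vectors.

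(c) Let $\psi(s,s')$ be minus the logarithm of \eqref{eq:laplace}. Under homogeneity, $\psi(\lambda s,\lambda^2s')=\lambda^\alpha\psi(s,s')$ for $\lambda>0$, which gives the stable marginals. If $\mu_2=0$, then for each $\varepsilon$ the probability that $\Xi_n^\varepsilon$ contains an edge tends to $0$. By the moment bounds, $\mu_j=0$ for all $j\ge2$. The remaining measure $\mu_1$ depends only on $F$.
\end{proof}

\section{Proof for Section \ref{sec:hetero}}

Let $N(x):=\#\{v:X_v>x\}$, and let $p(x)$ be the vector with entries $p_v(x):=\PP(X_v>x)$.

\begin{lemma}\label{lem:count}
For $t\ge1$, $\PP(N(x)\le t)\le2\varphi_n+4t/\kappa(G_n,p(x))$.
\end{lemma}

\begin{proof}
Retain each exceedance independently with probability $q:=1/(2t)$. Let $A_v$ be the event that $v$ is a retained exceedance, and define $\pi_0$ and $B_v$ as in the proof of Theorem~\ref{thm:clique}. Given the sample, the probability of $B_v$ is a $[0,1]$-valued function of the variables outside $\Gamma(\{v\})$. Hence
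\[
\PP(A_v\cap B_v)\ge qp_v(x)(\PP(B_v)-\varphi_n)\ge qp_v(x)(\pi_0-\varphi_n).
\]
The vertices for which $A_v\cap B_v$ occurs again form a clique or the empty set. As before, this gives $\pi_0\le\varphi_n+1/(q\kappa(G_n,p(x)))$. Finally, $\pi_0\ge(1-q)^t\PP(N(x)\le t)\ge\PP(N(x)\le t)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hetero}]
For $x=n^\lambda$ with $\lambda>0$, Condition H gives
\begin{equation}\label{eq:twosided}
\EE N(x)\le n^{1-\alpha\lambda+o(1)},\qquad\kappa(G_n,p(x))\ge\kappa(G_n[U_n])\Fb(x)/L_n=n^{1-\alpha\lambda-o(1)}.
\end{equation}
By Markov's inequality and Lemma~\ref{lem:count}, $X_n^*=n^{1/\alpha+o_p(1)}$. For $h>\alpha$ and $x=n^{1/\alpha+\varepsilon}$,
\[
\EE\sum_v\min\{X_v,x\}^h\le n+nL_n\int_1^xhy^{h-1}\Fb(y)\,dy=n^{h/\alpha+(h-\alpha)\varepsilon+o(1)}.
\]
Since also $nM_{n,h}\ge(X_n^*)^h$, we obtain $M_{n,h}=n^{h/\alpha-1+o_p(1)}$.

The same estimate holds for $M^+_{n,h}$, because $(X_n^*-M_{n,1})^h/n\le M^+_{n,h}\le M_{n,h}$. For $k\ge2$,
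\[
|M^c_{n,k}-M^+_{n,k}|\le M_{n,1}^k=n^{k/\alpha-k+o_p(1)},
\]
so $M^c_{n,k}=n^{k/\alpha-1+o_p(1)}$.

For small $\varepsilon>0$, with probability tending to $1$,
\[
N(n^{1/\alpha-1+\varepsilon})\le N_n^+\le N(n^{1/\alpha-1-\varepsilon}).
\]
By \eqref{eq:twosided} and Lemma~\ref{lem:count}, $N_n^+=n^{\alpha+o_p(1)}$. Thus $M^{+*}_{n,h}=n^{h/\alpha-\alpha+o_p(1)}$. Dividing each exponent by $1/\alpha-1$ gives the four limits.
\end{proof}

\section{Proof for Section \ref{sec:array}}

\begin{proof}[Proof of Theorem \ref{thm:array}]
Fix $\eta>0$ with $\eta<\delta$ and $2\eta<\min\{\varepsilon,1\}$. Fix an integer $k>(K+1)/\eta$, and put $R:=(\omega(G_n)+1)^{k-1}=n^{o(1)}$. By \eqref{eq:ramsey}, any $R$ vertices contain an independent $k$-set. By double counting, any $m\ge R$ vertices contain at least $\binom mk/\binom Rk\ge(m/R)^k$ such sets. The expected number of independent $k$-sets among the exceedances of $x$ is at most $(n\Fb(x))^k$. So for large $n$, uniformly in $x$,
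\[
\PP\big(N(x)\ge n^\eta\max\{1,n\Fb(x)\}\big)\le(Rn^{-\eta})^k\le n^{-K-1}.
\]

Choose $K'$ with $n\Fb(n^{K'})=O(n^{-K})$, and apply this bound at the levels $1\le2^i\le n^{K'}$. Outside an event of probability $O(n^{-K})$,
\[
S_n\le n+\sum_{i\ge0:\,2^i<X_n^*}2^{i+1}N(2^i)
\le n+n^\eta\Big(4X_n^*+2n\sum_{i\ge0}2^i\Fb(2^i)\Big)\le Cn^\eta(X_n^*+n).
\]
The series converges because $\alpha>1$. If in addition $M_{n,1}>n^\delta$, then $X_n^*\ge S_n/(2Cn^\eta)$ for large $n$. By \eqref{eq:sandwich},
\[
V_n\ge\big(n^{1-2\eta}/(4C^2)-1\big)M_{n,1}^2\ge n^{1-\varepsilon}M_{n,1}^2.
\]
This proves the second estimate. It also shows that
\[
\PP(M_{n,1}>n^\delta)\le n\Fb\big(n^{1+\delta-\eta}/(2C)\big)+O(n^{-K}).
\]
Since $\eta$ can be small and $K$ large, this is the upper bound in the first estimate. The lower bound follows from $\PP(M_{n,1}>n^\delta)\ge\PP(X_n^*>n^{1+\delta})$, from \eqref{eq:maxlower}, and from $\kappa(G_n)\ge n/\omega(G_n)$.

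Among the independent copies, the number with mean above $n^\delta$ is binomial with expectation $n^{\varrho+1-\alpha(1+\delta)+o(1)}$. Hence the $j$th largest mean is $n^{\delta_*+o_p(1)}$, where $\delta_*:=(1+\varrho)/\alpha-1>0$. Apply the second estimate with $\delta=\delta_*/2$ and $K>\varrho$, and take a union bound over the copies. The copy with the $j$th largest mean then has $V_n=n^{1+o_p(1)}M_{n,1}^2$. Its ratio of logarithms tends to $2+1/\delta_*$, as claimed.
\end{proof}

\end{document}
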